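# A sharp sparsity limit for monitoring SCAD penalized linear models without a minimum signal condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this article, we determine how far residual CUSUM monitoring of a SCAD penalized regression remains valid when the nonzero coefficients may be arbitrarily small. There are $m$ historical observations, $p\ge m$ predictors, and at most $q$ nonzero coefficients, with $q\log^3p=o(m)$. The predictor vectors are i.i.d. and sub-Gaussian, with covariance eigenvalues above the concavity of the penalty. The errors have a smooth, strongly log-concave density, the intercept is unpenalized, and the tuning parameter is a large fixed multiple of $\sqrt{(\log p)/m}$. In this setting, the open- and closed-ended procedures keep their asymptotic level uniformly if and only if $q^3\log p=o(m^2)$. When $q^3\log p/m^2\to\infty$, we construct an example in which SCAD selects the true model and the procedure raises a false alarm, both with probability tending to one. We also find how the limit depends on the predictor distribution, and show that a jackknife recentering removes it.

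**KEYWORDS** Sequential monitoring; SCAD; Weak signals; False alarm probability; Leave-one-out analysis

## 1. INTRODUCTION

A sequential monitoring procedure fits a model to a stable historical sample and compares each new observation with that fit. Chu, Stinchcombe, and White (1996) required the probability of ever raising a false alarm to approach a prescribed level. Horváth et al. (2004) met this requirement in fixed dimension with a weighted cumulative sum (CUSUM) of least squares residuals. Ciuperca (2015) used adaptive LASSO residuals. Ratnasingam and Ning (2021) used the smoothly clipped absolute deviation (SCAD) estimator of Fan and Li (2001), allowing the number $p$ of predictors to exceed the historical sample size $m$.

Ratnasingam and Ning permit $q=O(m^{c_1})$ nonzero coefficients for any $c_1<1$. Their argument rests on the oracle property, for which their assumption A5 requires every nonzero coefficient to be of larger order than $\sqrt{q/m}$. Such a condition cannot be verified from data, and conclusions drawn from the oracle property can fail badly without it (Leeb and Pötscher 2008). We ask how much of the range $c_1<1$ survives when A5 is removed.

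The closest results concern regression adjustment in randomized experiments, where the same remainder term occurs. For the LASSO, Bloniarz et al. (2016) and Wager et al. (2016) controlled it when $q=o(\sqrt m/\log p)$. Wager et al. went further by assuming Gaussian predictors or by using held-out residuals. For unpenalized fits, Cattaneo, Jansson, and Ma (2019) and Lei and Ding (2021) identified and corrected biases caused by leverage. Other detectors avoid a penalized fit altogether, such as the retrospective covariance scans of Cho and Li (2025). To our knowledge, the exact range of validity of the uncorrected penalized procedure has not been determined.

We determine it for i.i.d. sub-Gaussian predictor vectors with sufficiently large covariance eigenvalues and smooth, strongly log-concave errors. We use an unpenalized intercept and a tuning parameter that is a large fixed multiple of $\sqrt{(\log p)/m}$, and assume $p\ge m$ and $q\log^3p=o(m)$. The procedure then keeps its level uniformly if and only if
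$$q^3\log p=o(m^2).$$
For polynomially growing $p$, the critical exponent is therefore $c_1=2/3$. The loss of level can occur even under perfect variable selection. It does not occur if the predictors are mutually independent, however skewed they are.

Sufficiency is proved by a leave-one-out expansion, in the tradition of El Karoui et al. (2013) and Rahnama Rad and Maleki (2020). The main difficulty is that deleting an observation changes the selected model. Auddy et al. (2024) bounded such changes for $\ell_1$-type penalties and Gaussian predictors. Here we use the smoothness of the error density, which allows a nonconvex penalty and non-Gaussian predictors.

Section 2 introduces the estimator and the assumptions. Section 3 states the results for open- and closed-ended monitoring. Section 4 gives the example that proves sharpness, and Section 5 concludes.

## 2. SCAD PENALIZED REGRESSION

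Consider the model
$$Y_i=\mu_0+z_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,m,\tag{2.1}$$
with $z_i\in\mathbb R^p$. For fixed $a>2$, the SCAD penalty is determined by $p_\lambda(0)=0$ and
$$p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\},\qquad t>0.$$
With the normalization of Fan and Li (2001), let $(\hat\mu,\hat\beta)$ be a global minimizer of
$$\frac1{2m}\sum_{i=1}^m(Y_i-\mu-z_i^\top\beta)^2+\sum_{j=1}^pp_\lambda(|\beta_j|).\tag{2.2}$$

We write $\|\cdot\|$ for the Euclidean and operator norms. The quantities $p,q,\tau,\beta_0$ and the predictor distribution may vary with $m$. We make the following assumptions.

**B1.** The errors are i.i.d. and independent of the predictors, with mean zero, variance $\sigma^2$, and a fixed density $e^{-V}$. Here $V$ is twice continuously differentiable and $0<\inf V''\le\sup V''<\infty$.

**B2.** The vectors $z_i$ are i.i.d., their covariance eigenvalues are at least $\kappa_1$, and $E\exp\{v^\top(z_1-Ez_1)\}\le\exp(\kappa_2\|v\|^2/2)$ for all $v$. The constants are fixed, with $1/(a-1)<\kappa_1\le1$ and $\kappa_2\ge2$.

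**B3.** The vector $\beta_0$ has at most $q$ nonzero entries, where $q\ge2$, $p\ge m$, and $q\log^3p=o(m)$.

**B4.** For every symmetric matrix $M$ with $\|M\|\le1$ and at most $q$ nonzero rows,
$$\operatorname{Var}\{(z_1-Ez_1)^\top M(z_1-Ez_1)\}\le\tau^2 .$$

Throughout, $\lambda=A\sqrt{(\log p)/m}$ for a fixed $A\ge A_0$, where $A_0$ depends only on $a,\kappa_1,\kappa_2$, and $V$. Nothing is assumed about the sizes of the nonzero coefficients. Assumption B1 includes normal and centered skew-normal errors.

**Remark 2.1.** We allow $\tau=\infty$, in which case B4 is no restriction. Under B2 the variance in B4 is always $O(q^2)$, so the relevant quantity is
$$\tau_*=\min(\tau,q).$$
If the coordinates of $z_1$ are independent, that variance is $O(\operatorname{tr}M^2)=O(q)$.

## 3. SEQUENTIAL CHANGE-POINT PROBLEM

The null hypothesis $H_0$ states that (2.1) continues to hold for $i>m$, with the whole sequence i.i.d. Put $\hat\varepsilon_i=Y_i-\hat\mu-z_i^\top\hat\beta$ and $\hat\sigma^2=(m-p^*)^{-1}\sum_{i\le m}\hat\varepsilon_i^2$, where $p^*$ counts the nonzero fitted coefficients. For fixed $\gamma\in[0,1/2)$, the test statistic is
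$$\Omega=\sup_{1\le k\le T_m}\frac{\big|\sum_{i=m+1}^{m+k}\hat\varepsilon_i\big|}{\hat\sigma\,g(m,k,\gamma)},\qquad g(m,k,\gamma)=\sqrt m\Big(1+\frac km\Big)\Big(\frac k{m+k}\Big)^\gamma.\tag{3.1}$$

### 3.1. Open- and Closed-Ended Procedures

The open-ended procedure has $T_m=\infty$, and we set $t_*=1$. The closed-ended procedure has $T_m/m\to N\in(0,\infty)$, and we set $t_*=N/(N+1)$. All results below apply to both. For a standard Wiener process $W$, define
$$\mathcal M(b)=\sup_{0<t\le t_*}\frac{|W(t)+bt|}{t^\gamma}.$$
Let $c_\alpha$ be the $(1-\alpha)$ quantile of $\mathcal M(0)$, where $0<\alpha<1$. An alarm is raised when the ratio in (3.1) first exceeds $c_\alpha$.

Ratnasingam and Ning state their limit with an $l$-dimensional Wiener process, where $l$ is the selected model size. The CUSUM is scalar, and the theorem of Horváth et al. (2004) that their proof invokes gives $\mathcal M(0)$. Remark 4.1 treats their larger critical values.

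**Theorem 3.1.** *Suppose that B1–B4 and $H_0$ hold. If*
$$\tau_*^2\,q\log p=o(m^2),\tag{3.2}$$
*then $\Omega\to\mathcal M(0)$ in distribution, and $P(\Omega>c_\alpha)\to\alpha$.*

The theorem applies to every sequence of models satisfying the assumptions, so the convergence is uniform over them. Condition (3.2) cannot be weakened.

**Theorem 3.2.** *Fix an error distribution satisfying B1 and sequences $p,q$ as in B3. If (3.2) fails, then*
$$\limsup_{m\to\infty}\ \sup P(\Omega>c_\alpha)>\alpha,$$
*where the supremum is over null models satisfying B2–B4. If $\tau_*^2q\log p/m^2$ is unbounded, the left side equals one.*

The two cases in Remark 2.1 give the following consequence.

**Corollary 3.1.** *Over the null models satisfying B1–B3, the false alarm probability converges uniformly to $\alpha$ if and only if $q^3\log p=o(m^2)$. Over those with independent predictor coordinates, it converges uniformly to $\alpha$ with no further condition.*

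### 3.2. A Recentered Procedure

Let $(\hat\mu^{(i)},\hat\beta^{(i)})$ minimize (2.2) with the $i$th squared term deleted. Put
$$r_i=Y_i-\hat\mu^{(i)}-z_i^\top\hat\beta^{(i)},\qquad \bar r=\frac1m\sum_{i=1}^mr_i,$$
and let $\Omega^J$ be (3.1) with $\hat\varepsilon_i-\bar r$ in place of $\hat\varepsilon_i$ in the numerator. This is a leave-one-out analogue of the cross-estimation of Wager et al. (2016).

**Theorem 3.3.** *Under B1–B3 and $H_0$, $\Omega^J\to\mathcal M(0)$ in distribution.*

All proofs are deferred to the Appendix.

## 4. A TWO-BATCH EXAMPLE

Let $\omega\in\mathbb R^p$ be a unit vector and let $\eta=\eta_m\in[0,1/2]$. Take independent uniform signs $\xi_i$ and independent vectors $Z_i\sim N(0,\mathrm{Id}-\omega\omega^\top)$, and set
$$z_i=\xi_i\omega+(1+\eta\xi_i)^{1/2}Z_i.\tag{4.1}$$
Each observation thus comes from one of two batches, which differ in mean and dispersion. The predictors have mean zero and identity covariance, and they satisfy B2.

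For $M$ as in B4, the conditional mean of $z_1^\top Mz_1$ given $\xi_1$ has variance at most $\eta^2q^2$. The expected conditional variance is at most $4+2(1+\eta^2)q$. Hence B4 holds whenever
$$\tau^2\ge\eta^2q^2+7q.\tag{4.2}$$

Write $\mathbf 1_J$ for the indicator vector of a set $J$, and let $\mathcal A=\{1,\dots,q\}$. We consider two settings.

**(i)** Take $\omega=q^{-1/2}\mathbf 1_{\mathcal A}$ and $\beta_0=\frac32\lambda\mathbf 1_{\mathcal A}$. Put $b_m=A\eta q^{3/2}\sqrt{\log p}/(\sigma m)$.

**(ii)** For even $q$, split $\mathcal A$ into halves $\mathcal A_1,\mathcal A_2$. Take $\omega=(q/2)^{-1/2}\mathbf 1_{\mathcal A_2}$ and $\beta_0=(a+1)\lambda\mathbf 1_{\mathcal A_1}+\frac12\lambda\mathbf 1_{\mathcal A_2}$. Let $b_m$ be the value in (i) divided by $4\sqrt2$.

**Theorem 4.1.** *Assume B1, B3, (4.1), and $H_0$. With probability tending to one, SCAD selects exactly $\mathcal A$ in setting (i), and equals the least squares fit on $\mathcal A_1$ with an intercept in setting (ii). In both settings:*

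*(a) If $b_m\to b<\infty$, then $\Omega\to\mathcal M(b)$ in distribution.*

*(b) If $b_m\to\infty$, then $P(\Omega\ge cb_m)\to1$ for some $c>0$.*

In setting (i), shrinkage leaves prediction errors of opposite signs in the two batches. The more dispersed batch has greater leverage, so the fit absorbs more of its error. The historical residuals average to zero, but future residuals acquire a drift. Setting (ii) shows that refitting the selected model by least squares does not remove the problem.

**Remark 4.1.** Since $\mathcal M(0)$ has Gaussian tails, a union bound shows that the $l$-dimensional critical values are $O(\sqrt{\log 2l})$. If $\eta=1/2$ and $q\asymp m^{c_1}$ with $c_1>2/3$, Theorem 4.1(b) gives a false alarm probability tending to one with these critical values as well.

## 5. CONCLUSION

Under B1–B3, with the tuning of Section 2, SCAD residual monitoring needs no minimum signal condition precisely when $q^3\log p=o(m^2)$. Condition (3.2) gives the exact limit when the variability of quadratic forms in the predictors is also restricted. The obstruction is a drift in the future residuals, which can be estimated by the mean leave-one-out residual and subtracted. Our results concern the asymptotic level. They do not cover dependent observations, discrete or heavy-tailed errors, or a cross-validated tuning parameter.

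## APPENDIX: PROOFS OF THEOREMS

Put $L=\log p$, $\nu=1/(a-1)$, and $c_0=(\kappa_1-\nu)/3$. The positive constants $c,C$ depend only on the fixed parameters, and $m$ is taken sufficiently large.

Translating the predictors changes no residual, so we assume $Ez_i=0$. Write $x_i=(1,z_i^\top)^\top$, with coordinates $0,\dots,p$, and identify $z_i$ with $(0,z_i^\top)^\top$. Let $\theta_0=(\mu_0,\beta_0^\top)^\top$ and $\Sigma=Ex_ix_i^\top$. The eigenvalues of $\Sigma$ lie in $[\kappa_1,\kappa_2]$.

We use two standard consequences of B1 (Ledoux 2001, chapter 5). A 1-Lipschitz function of the error vector has variance at most $C$, and it is sub-Gaussian about its mean with a dimension-free constant. Also, $EV'(\varepsilon_1)=0$.

For a set $I\subset\{1,\dots,m\}$ omitting at most two indices, put
$$\hat\Sigma_I=\frac1m\sum_{i\in I}x_ix_i^\top,\qquad w_I=\frac1m\sum_{i\in I}x_i\varepsilon_i .$$
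Let $\hat\theta_I$ minimize (2.2) with the first sum restricted to $I$, and put $d_I=\hat\theta_I-\theta_0$. Let $\mathcal D_I$ be the event that
$$|v^\top(\hat\Sigma_I-\Sigma)v|\le c_0\|v\|^2+C_0(L/m)\|v\|_1^2\quad\text{for all }v.\tag{A.1}$$

For a suitable $C_0$, we have $P(\mathcal D_I^c)\le2e^{-cm}$. Indeed, sub-Gaussian covariance concentration (Vershynin 2012, Remark 5.40) and a union bound make the left side at most $c_0/27$ on all $2s$-sparse unit vectors, where $s=\lfloor cm/L\rfloor$. By Loh and Wainwright (2012, supplementary Lemma 12), a bound $\delta$ on those vectors implies the bound $27\delta(\|v\|^2+\|v\|_1^2/s)$ on all vectors.

On $\mathcal D_I$, vectors $v,v'$ with $O(q)$ nonzero entries therefore satisfy
$$v^\top\hat\Sigma_Iv\ge(\nu+c_0)\|v\|^2,\qquad |v^\top\hat\Sigma_Iv'|\le C\|v\|\|v'\|.\tag{A.2}$$

For $k=1,2$, define
$$\mathcal E_I(k)=\{\varepsilon_I:\ \|w_I\|_\infty\le kC_1\sqrt{L/m},\ \ \|\varepsilon_I\|\le2k\sigma\sqrt m\}.$$
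Let $\mathcal G_I$ be the event that $\mathcal D_I$ holds, $\varepsilon_I\in\mathcal E_I(1)$, and $\|\sum_{i\in I}x_iV'(\varepsilon_i)\|_\infty\le C_1\sqrt{mL}$. Conditional sub-Gaussian bounds give $P(\mathcal G_I^c)=O(p^{-20})$ for a suitable $C_1$. Neither $C_0$ nor $C_1$ depends on $A$.

The SCAD thresholding function is
$$S(u)=\begin{cases}\operatorname{sign}(u)(|u|-\lambda)_+,&|u|\le2\lambda,\\ \{u-\operatorname{sign}(u)a\nu\lambda\}/(1-\nu),&2\lambda<|u|\le a\lambda,\\ u,&|u|>a\lambda.\end{cases}$$
Its kinks form the set $\mathcal K=\{\pm\lambda,\pm2\lambda,\pm a\lambda\}$. It is affine on each of the seven *pieces* $[-\lambda,\lambda]$, $\pm(\lambda,2\lambda]$, $\pm(2\lambda,a\lambda]$, and $\pm(a\lambda,\infty)$. On vectors, $S$ acts coordinatewise and leaves coordinate $0$ unchanged.

The stationary points of the criterion are the vectors $S(u)$ for which $\Phi_I(u)=0$, where
$$\Phi_I(u)=\hat\Sigma_I\{S(u)-\theta_0\}-w_I+u-S(u).$$
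The slopes of $S$ lie in $[0,1/(1-\nu)]$. Hence, if $t=S(u)-S(u')$ has $O(q)$ nonzero entries, then on $\mathcal D_I$
$$t^\top\{\Phi_I(u)-\Phi_I(u')\}\ge t^\top\hat\Sigma_It-\nu\|t\|^2\ge c_0\|t\|^2.\tag{A.3}$$

The first lemma is of a known type (Zhang and Zhang 2012). We prove it because we need it uniformly over $\mathcal E_I(2)$.

**Lemma A.1.** *On $\mathcal D_I$, for every $\varepsilon_I\in\mathcal E_I(2)$, the minimizer $\hat\theta_I$ is unique, has at most $Cq$ nonzero entries, and satisfies $\|d_I\|\le C\lambda\sqrt q$. Every stationary point with $O(q)$ nonzero entries equals $\hat\theta_I$.*

*Proof.* Drop the subscript $I$. Let $\mathcal A$ be the support of $\beta_0$, and put $Q(d)=\sum_{j\ge1}p_\lambda(|d_j|)$. If the criterion at $\theta_0+d$ is at most its value at $\theta_0$, subadditivity of the penalty gives
$$\tfrac12d^\top\hat\Sigma d+Q(d)\le w^\top d+2Q(d_{\mathcal A}).\tag{A.4}$$
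Here $|w^\top d|\le4\sigma(d^\top\hat\Sigma d)^{1/2}$ and $Q(d_{\mathcal A})\le Cq\lambda^2=o(1)$, so $Q(d)\le9\sigma^2$. Since $p_\lambda(t)\ge\lambda\min(t,\lambda)$,
$$\lambda\|d\|_1\le\lambda|d_0|+Q(d)+Q(d)^{1/2}\|d\|.$$

Set $U=Q(d)+\|d\|^2+\lambda^2$. Then $\lambda\|d\|_1\le2U$ and $\lambda^2\|d\|_1^2\le3(9\sigma^2+1)U$. Thus $|w^\top d|$ and $C_0(L/m)\|d\|_1^2$ are at most $C'U/A$, where $C'$ does not depend on $A\ge1$. For large $A_0$, (A.1) and (A.4) yield
$$\|d\|^2+Q(d)\le C(\lambda^2+\lambda\sqrt q\|d\|).$$
It follows that $\|d\|\le C\lambda\sqrt q$, $\|d\|_1\le Cq\lambda$, and $d^\top\hat\Sigma d\le Cq\lambda^2$. In particular, a minimizer exists.

At most $q+\|d\|^2/\lambda^2\le Cq$ of its slopes exceed $\lambda$ in absolute value. If $j\ge1$ and $0<|\hat\theta_j|\le\lambda$, stationarity gives $|(\hat\Sigma d)_j|\ge\lambda/2$. Any set $J$ of such indices with $|J|\le m/L$ satisfies
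$$|J|\lambda^2/4\le\|\hat\Sigma_{JJ}\|\,d^\top\hat\Sigma d\le Cq\lambda^2 .$$
As $q=o(m/L)$, there are at most $Cq$ such indices. Both uniqueness assertions follow from (A.3). □

Let $u_I$ be the root of $\Phi_I$ with $S(u_I)=\hat\theta_I$. Define
$$n_I(\delta)=\#\{j\ge1:\operatorname{dist}(u_{I,j},\mathcal K)\le\delta\}.$$
Let $J_I$ consist of $0$ and the support of $\hat\theta_I$. Let $\Pi_I$ be the diagonal indicator matrix of $\{j\ge1:2\lambda<|u_{I,j}|\le a\lambda\}$. Let $H_I$ be the inverse of $(\hat\Sigma_I-\nu\Pi_I)_{J_IJ_I}$, padded with zeros. By (A.2), $H_I$ is positive semidefinite and $\|H_I\|\le1/c_0$.

When taking expectations, we set $d_I$, $H_I$, and $n_I(\delta)$ to zero outside $\mathcal G_I$. They still depend only on the observations in $I$.

**Lemma A.2.** *If $0<\delta\le c(mL)^{-1/2}$, then $En_I(\delta)\le Cq\delta\sqrt{mL}$.*

*Proof.* Fix predictors satisfying $\mathcal D_I$ and drop the subscript $I$. Fix $j\ge1$ and let $X_j=(x_{ij})_{i\in I}$. Suppose that $\varepsilon$ and $\varepsilon+sX_j$ both belong to $\mathcal E(2)$, where $s>0$, and let $u,u'$ be the corresponding roots. We first show that
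$$u_j'-u_j\ge cs.\tag{A.5}$$

Put $v=S(u')-S(u)$, $\rho=u'-u-v$, and $t=v-s\mathbf 1_{\{j\}}$. Subtracting the stationarity equations gives $\hat\Sigma t+\rho=0$. For $k\ne j$ we have $t_k\rho_k\ge-\nu t_k^2$. Therefore (A.2) implies
$$-t_j\rho_j\ge\nu t_j^2+c_0\|t\|^2,\qquad|\rho_j|\le C\|t\|.$$
Hence $\|t\|\le C|t_j|$, and $\rho_j=-\chi t_j$ for some $\chi\in[\nu+c_0,C]$. Write $v_j=\phi(u_j'-u_j)$ with $0\le\phi\le1/(1-\nu)$. Then
$$(1-\phi+\chi\phi)(u_j'-u_j)=\chi s.$$
The first factor lies between $1$ and $(\chi-\nu)/(1-\nu)$, which proves (A.5).

Now fix a positive kink $\kappa$ and a line in error space parallel to $X_j$, parametrized by $s$. Let $F$ be the set of points on this line where $\mathcal G$ holds and $|u_j-\kappa|\le\delta$. By (A.5), $F$ has diameter at most $C\delta$. Suppose that it is nonempty, place $s=0$ at one of its points, and put $s_0=(mL)^{-1/2}$.

The segment $|s|\le2s_0$ contains $F$ and lies in $\mathcal E(2)$. On it, the logarithm of the joint error density differs from its value at $s=0$ by at most
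$$2s_0C_1\sqrt{mL}+Cs_0^2\|X_j\|^2\le C.$$
For $s_0\le s\le2s_0$, (A.5) gives $u_j\ge\kappa-\delta+cs_0>\lambda$, so $\hat\theta_j\ne0$. Compare the integrals of the density over $F$ and over $[s_0,2s_0]$, and then integrate over all parallel lines. Conditionally on the predictors, this gives
$$P(\mathcal G,\ |u_j-\kappa|\le\delta)\le C(\delta/s_0)\,P(\varepsilon\in\mathcal E(2),\ \hat\theta_j\ne0).$$
Negative kinks are treated by reversing the direction. Summing over the kinks and over $j$, and using the sparsity in Lemma A.1, proves the lemma. □

From now on, $d,u,H$ refer to the full historical sample. The superscripts $(i)$ and $(ij)$ indicate deleted observations. Put
$$v^{(i)}=d-d^{(i)},\qquad h_i=x_i^\top H^{(i)}x_i/m.$$

**Lemma A.3.** *Let $\delta=C_2L/m$ for a suitable constant $C_2$, and put $n_i=n^{(i)}(2\delta)$. For each $i$, outside an event of probability $O(p^{-20})$,*
$$\|v^{(i)}\|\le C\sqrt q\,\delta,\tag{A.6}$$
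$$|x_i^\top v^{(i)}-h_i\hat\varepsilon_i|\le C\sqrt L\,\delta n_i,\tag{A.7}$$
$$|\operatorname{tr}\{(H-H^{(i)})\Sigma\}|\le C(n_i+1).\tag{A.8}$$
*For each $j\ne i$, the bound (A.6) also holds for $d^{(i)}-d^{(ij)}$, with the same exceptional probability.*

*Proof.* Abbreviate $v=v^{(i)}$ and $e=\hat\varepsilon_i$. Let $\hat\Sigma,\Phi,\Pi,J$ refer to the sample without observation $i$. Put
$$y=H^{(i)}x_i,\qquad\zeta=x_i-(\hat\Sigma-\nu\Pi)y.$$
Then $y$ is supported on $J$ and $\zeta$ vanishes on $J$. On $\mathcal G^{(i)}$, each coordinate of $y$ and $\zeta$ is a linear form in $x_i$ whose coefficient vector has norm at most $C$ and is independent of $x_i$. Outside an event of probability $O(p^{-20})$, therefore, $\mathcal G\cap\mathcal G^{(i)}$ holds and
$$\|x_i\|_\infty+\|y\|_\infty+\|\zeta\|_\infty+|r_i|\le C\sqrt L .$$

We have $\Phi(u^{(i)})=0$ and $\Phi(u)=x_ie/m$. By (A.3), $c_0\|v\|^2\le e\,x_i^\top v/m$. In particular $e\,x_i^\top v\ge0$, and $r_i=e+x_i^\top v$ gives $|e|\le|r_i|$. Since $|x_i^\top v|\le C\sqrt{qL}\|v\|$, (A.6) follows. The same argument applies to a second deletion. We also record that
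$$u-u^{(i)}=x_ie/m-(\hat\Sigma-\mathrm{Id})v.\tag{A.9}$$

Let $B$ be the set of $j\ge1$ for which $u_j$ and $u_j^{(i)}$ lie in different pieces. Each such index belongs to the support of one of the two fits, so $|B|\le Cq$. We claim that
$$|B|\le Cn_i,\qquad\|(u-u^{(i)})_B\|_1\le C\delta n_i.\tag{A.10}$$
If $n_i>q$, this follows from (A.2), (A.6), and (A.9).

Suppose that $n_i\le q$, and define the linearized solution
$$\tilde u=u^{(i)}+(e/m)\{(\mathrm{Id}-\nu\Pi)y+\zeta\}.$$
Choose $C_2$ so that $\|\tilde u-u^{(i)}\|_\infty\le\delta$. The vector $\psi=S(\tilde u)-S(u^{(i)})-ye/m$ vanishes except at indices where $u_j^{(i)}$ is within $\delta$ of a kink. Its entries are at most $C\delta$ in absolute value, so $\|\psi\|\le C\delta\sqrt{n_i}$. Substitution gives
$$\Phi(\tilde u)=x_ie/m+(\hat\Sigma-\mathrm{Id})\psi .$$

For $t=S(u)-S(\tilde u)$, (A.2) and (A.3) now give $\|t\|\le C\|\psi\|$. Moreover, $u-\tilde u=-(\hat\Sigma-\mathrm{Id})(t+\psi)$. Hence
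$$\|(u-\tilde u)_B\|\le C\delta\sqrt{n_i}.$$
If $j\in B$ is not counted by $n_i$, then $|u_j-u_j^{(i)}|>2\delta$, and so $|u_j-\tilde u_j|>\delta$. There are thus at most $Cn_i$ such indices. This proves the first part of (A.10), and the Cauchy–Schwarz inequality gives the second.

Put $\rho=u-u^{(i)}-(\mathrm{Id}-\nu\Pi)v$. By (A.9), $(\hat\Sigma-\nu\Pi)v=x_ie/m-\rho$. Evaluating $y^\top(\hat\Sigma-\nu\Pi)v$ in two ways yields
$$x_i^\top v-h_ie=\zeta^\top v-y^\top\rho .$$
Now $v$ vanishes outside $J\cup B$, and $\rho$ vanishes on $J\setminus B$. Only indices in $B$ contribute to the right side, and $|v_j|+|\rho_j|\le C|u_j-u_j^{(i)}|$. So (A.10) implies (A.7).

Finally, the matrices inverted in $H$ and $H^{(i)}$ have principal submatrices on $J\setminus B$ that differ by rank at most one. By block inversion, each of $H,H^{(i)}$ differs from the padded inverse of its submatrix by rank at most $|B|$. Thus $H-H^{(i)}$ has rank at most $2|B|+1$ and bounded norm, which proves (A.8). □

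Define
$$\Delta=m^{-1/2}\sum_{i=1}^mz_i^\top d,\qquad\Delta'=m^{-1/2}\sum_{i=1}^mx_i^\top v^{(i)}.$$
The historical residuals sum to zero. Hence, with probability tending to one,
$$d_0=\bar\varepsilon-\Delta/\sqrt m,\qquad\Delta'=\sqrt m\,\bar r,\tag{A.11}$$
where bars denote historical averages.

**Lemma A.4.** *Under B1–B4, $E|\Delta-\Delta'|=o(1)$ and $E|\Delta|\le C\tau_*\sqrt{qL}/m+o(1)$.*

*Proof.* The variables whose expectations are bounded below have $L^2$ norms $O(m^3)$. The exceptional events in Lemma A.3 therefore contribute $o(1)$, by the Cauchy–Schwarz inequality.

*Step 1.* We have $\sqrt m(\Delta-\Delta')=\sum_iz_i^\top d^{(i)}-\sum_iv_0^{(i)}$. We use a familiar stability argument; compare Chen, Syrgkanis, and Austern (2022). For $i\ne j$, independence and $Ez_i=0$ give
$$E\{z_i^\top d^{(i)}\,z_j^\top d^{(j)}\}=E\{z_i^\top(d^{(i)}-d^{(ij)})\,z_j^\top(d^{(j)}-d^{(ij)})\}.$$
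Since $z_i$ is independent of $d^{(i)}-d^{(ij)}$, this is $O(qL^2/m^2)$ by Lemma A.3. The diagonal terms are $O(qL/m)$. Together with (A.6), this gives $E|\Delta-\Delta'|\le CL\sqrt{q/m}+o(1)=o(1)$.

*Step 2.* Put $f(x)=x/(1+x)$ and $\bar f=f\{\operatorname{tr}(H\Sigma)/m\}\le Cq/m$. Since $\hat\varepsilon_i=r_i-x_i^\top v^{(i)}$, (A.7) gives
$$x_i^\top v^{(i)}=f(h_i)(\varepsilon_i-x_i^\top d^{(i)})+R_i,\qquad|R_i|\le CL^{3/2}n_i/m .$$
Also, $\sum_ix_i^\top d^{(i)}=m\bar\varepsilon-\sqrt m\Delta'$. Therefore
$$\Delta'-\frac1{\sqrt m}\sum_if(h_i)\varepsilon_i=\frac1{\sqrt m}\sum_iR_i-\bar f(\sqrt m\bar\varepsilon-\Delta')-\frac1{\sqrt m}\sum_i\{f(h_i)-\bar f\}x_i^\top d^{(i)}.\tag{A.12}$$

Lemma A.2 applies because $L^3=o(m)$, and gives $En_i\le CqL^{3/2}/\sqrt m$. The first term on the right of (A.12) thus has $L^1$ norm $O(qL^3/m)+o(1)=o(1)$. The second has $L^1$ norm $o(1)(1+E|\Delta'|)$. For the third, (A.8) gives
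$$m|f(h_i)-\bar f|\le|x_i^\top H^{(i)}x_i-\operatorname{tr}(H^{(i)}\Sigma)|+C(n_i+1).$$

Given the other observations, $x_i^\top H^{(i)}x_i$ has mean $\operatorname{tr}(H^{(i)}\Sigma)$ and standard deviation at most $C(\tau_*+1)$. To see this, split $J^{(i)}\setminus\{0\}$ into $O(1)$ groups of size at most $q/2$, and apply B4 and Remark 2.1 to each diagonal block and each symmetric pair of off-diagonal blocks. The terms involving the intercept have bounded variance.

The conditional $L^2$ norm of $x_i^\top d^{(i)}$ is at most $C\sqrt{qL/m}$, and $n_i$ is determined by the other observations. So the third term has $L^1$ norm at most
$$C(\tau_*+1+En_1)\sqrt{qL}/m+o(1)=C\tau_*\sqrt{qL}/m+o(1).$$
Let $X$ denote the historical design. Since $h_i$ does not depend on $\varepsilon_i$, we have $E\{f(h_i)\varepsilon_i\mid X\}=0$. Step 1 and (A.12) now imply
$$E|E(\Delta\mid X)|\le C\tau_*\sqrt{qL}/m+o(1)(1+E|\Delta|).\tag{A.13}$$

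*Step 3.* Fix $X$ satisfying $\mathcal D$. Let $t$ be the difference between the fits for two error vectors $\varepsilon,\varepsilon'\in\mathcal E(2)$. By (A.2) and (A.3),
$$c_0\|t\|^2\le(Xt)^\top(\varepsilon-\varepsilon')/m\le C\|t\|\|\varepsilon-\varepsilon'\|/\sqrt m .$$
Hence $\sqrt m\,\bar z^\top(\hat\theta-\theta_0)$ is Lipschitz on $\mathcal E(2)$ with constant $C\sqrt q\|\bar z\|_\infty$. Extend it to $\mathbb R^m$ with the same Lipschitz constant and supremum norm.

The extension equals $\Delta$ on $\mathcal G$, and by B1 its conditional variance is at most $Cq\|\bar z\|_\infty^2$. Since $E\|\bar z\|_\infty^2\le CL/m$, we obtain $E|\Delta-E(\Delta\mid X)|=o(1)$. Combining this with (A.13) proves the lemma. □

**Lemma A.5.** *Assume B1–B3 and $H_0$. If $\Delta/\sigma\to b\in\mathbb R$ in probability, then $\Omega\to\mathcal M(b)$ in distribution. In general, $\Omega\ge c|\Delta|-O_P(1)$ with probability tending to one. The same statements hold for $\Omega^J$ with $\Delta-\Delta'$ in place of $\Delta$.*

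*Proof.* Lemma A.1 and (A.2) give $\hat\sigma\to\sigma$ in probability. By (A.11),
$$\sum_{i=m+1}^{m+k}\hat\varepsilon_i=\sum_{i=m+1}^{m+k}\varepsilon_i-k\bar\varepsilon+\frac{k\Delta}{\sqrt m}-\sum_{i=m+1}^{m+k}z_i^\top d.\tag{A.14}$$
The function $g$ increases in $k$, and $\sum_kg(m,k,\gamma)^{-2}\le1/(1-2\gamma)$. Given the historical sample, the Hájek–Rényi inequality shows that the last sum, divided by $g$, is $O_P(\|d\|)=o_P(1)$ uniformly in $k$.

The remaining argument follows Horváth et al. (2004). The Hájek–Rényi inequality also makes the first sum on the right, divided by $g$, negligible over $k\le\epsilon m$ and $k\ge m/\epsilon$ as $\epsilon\to0$. Donsker's theorem on the intermediate range then gives the limit
$$\sup_s\frac{|W_1(s)-sW_2(1)+bs|}{(1+s)^{1-\gamma}s^\gamma}.$$
Here $W_1,W_2$ are independent Wiener processes, and $s$ ranges over $(0,\infty)$ or $(0,N]$. A comparison of covariances shows that $W_1(s)-sW_2(1)$ has the law of $(1+s)W\{s/(1+s)\}$. The limit is therefore $\mathcal M(b)$.

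Taking $k=\min(m,T_m)$ in (A.14) gives the lower bound. Subtracting $k\bar r$ replaces $\Delta$ by $\Delta-\Delta'$. □

*Proof of Theorem 3.1.* Under (3.2), Lemma A.4 gives $\Delta\to0$ in probability. Apply Lemma A.5 and the continuity of the distribution of $\mathcal M(0)$. □

*Proof of Theorem 3.2.* We use Theorem 4.1, which is proved below. Pass to a subsequence along which $\tau_*^2qL/m^2$ has a limit in $(0,\infty]$, choosing $\infty$ if the sequence is unbounded. By B3, $\tau_*^2/q\to\infty$ along it. Setting (i) with $\eta=\tau_*/(2q)$ therefore satisfies (4.2), and
$$b_m=A\tau_*\sqrt{qL}/(2\sigma m)\to b\in(0,\infty].$$
If $b=\infty$, the false alarm probability tends to one. Otherwise it tends to $1-G(b)$, where $G(b)=P\{\mathcal M(b)\le c_\alpha\}$. The Cameron–Martin formula gives
$$G(b)=e^{-b^2t_*/2}E\big[e^{bW(t_*)};\ \mathcal M(0)\le c_\alpha\big].$$
Thus $G$ is real analytic and tends to zero at infinity. By Anderson's (1955) inequality it is nonincreasing on $[0,\infty)$, so it is strictly decreasing there. Hence $1-G(b)>\alpha$. □

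*Proof of Theorem 3.3.* Lemma A.4 with $\tau=\infty$ gives $\Delta-\Delta'\to0$ in probability. Apply Lemma A.5. □

*Proof of Theorem 4.1.* In setting (i), let $\mathcal H$ be the space of vectors supported on $\mathcal A$ and orthogonal to $\omega$. In setting (ii), let it be the space of vectors supported on $\mathcal A_1$. Its dimension $r$ is $q-1$ or $q/2$, respectively.

Let $y_i$ be the projection of $z_i$ on $\mathcal H$. Denote the batch proportions by $\pi_\pm=(1\pm\bar\xi)/2$ and the batch means by $\bar y_\pm$. Put $D=\bar y_+-\bar y_-$, and let $\Psi$ be the within-batch scatter matrix of the $y_i$, divided by $m$.

On $\mathcal H$ we have $\|\Psi-\mathrm{Id}\|=o_P(1)$. Given the signs, $\bar y_+,\bar y_-,\Psi$ are independent, and $\bar y_\pm$ is centered Gaussian with covariance $(1\pm\eta)\mathrm{Id}/(m\pi_\pm)$. Consequently,
$$D^\top\Psi^{-1}D=O_P(q/m),\qquad\|\Psi^{-1}D\|_\infty=O_P(\sqrt{L/m}),\tag{A.15}$$
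and
$$\bar y_\pm^\top\Psi^{-1}\bar y_\pm=\frac{(1\pm\eta)\operatorname{tr}\Psi^{-1}}{m\pi_\pm}+O_P(\sqrt q/m).$$
Since $\bar y=(\bar y_++\bar y_-)/2+\bar\xi D/2$, it follows that
$$\bar y^\top\Psi^{-1}D=\{2+o_P(1)\}\eta r/m+O_P(m^{-1/2}).\tag{A.16}$$

Let $F=\mathcal A$ in setting (i) and $F=\mathcal A_1$ in setting (ii). Let $\tilde d$ be the slope vector in the least squares regression of $\varepsilon_i$ on $z_{i,F}$ with an intercept. Conditioning on the predictors shows that, for large $A_0$,
$$P(\|\tilde d\|_\infty\le\lambda/4)\to1,\qquad\sqrt m\,\bar z^\top\tilde d=O_P(\sqrt{q/m}).\tag{A.17}$$

*Setting (i).* The centered sample covariance of $z_{i,\mathcal A}$ is
$$\hat C=\Psi+\pi_+\pi_-(2\omega+D)(2\omega+D)^\top .$$
Direct multiplication verifies that
$$\hat C^{-1}\omega=t_0\omega-\tfrac12\Psi^{-1}D,\qquad t_0=(1-\bar\xi^2)^{-1}+\tfrac14D^\top\Psi^{-1}D=1+o_P(1).$$
Consider the slope vector $\beta_0+\tilde d-\lambda\sqrt q\,\hat C^{-1}\omega$, with the intercept that centers its residuals. By (A.15) and (A.17), its entries on $\mathcal A$ lie in $(0,\lambda)$ with probability tending to one. The penalty derivative there is $\lambda$, so the stationarity equations on $\mathcal A$ hold.

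For $j\notin\mathcal A$, the variables $Z_{ij}$ are independent of the signs and of these residuals. The mean square of the residuals tends to $\sigma^2$. The remaining scores are therefore all at most $\lambda/4$ in absolute value with probability tending to one, provided $A_0$ is large. Lemma A.1 identifies the candidate with the SCAD estimator. By (A.16) and (A.17),
$$\Delta=\lambda\sqrt{mq}\,\big(\tfrac12\bar y^\top\Psi^{-1}D-t_0\bar\xi\big)+o_P(1)=\{1+o_P(1)\}\sigma b_m+o_P(1).$$

*Setting (ii).* The predictors in $\mathcal A_2$ contribute $s\xi_i$ to the response, where $s=\lambda\sqrt{q/8}$. The slope vector in the regression of $\xi_i$ on $y_i$ with an intercept is $t_1\Psi^{-1}D$, where
$$t_1=\frac{2\pi_+\pi_-}{1+\pi_+\pi_-D^\top\Psi^{-1}D}=\tfrac12+o_P(1).$$
The least squares fit on $\mathcal A_1$ thus has slopes $(a+1)\lambda\mathbf 1_{\mathcal A_1}+\tilde d+st_1\Psi^{-1}D$. By (A.15) and (A.17), they all exceed $a\lambda$ with probability tending to one, so the stationarity equations on $\mathcal A_1$ hold.

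Its residuals $e_i$ satisfy $|m^{-1}\sum_i\xi_ie_i|\le s+O_P(m^{-1/2})$. For $j\notin\mathcal A_1$, the term $\xi_i\omega_j$ in (4.1) therefore contributes at most $\lambda/2+o_P(\lambda)$ to the absolute score. The Gaussian term contributes at most $\lambda/4$, as in setting (i). Lemma A.1 again identifies the fit with the SCAD estimator, and
$$\Delta=s\sqrt m\,(t_1\bar y^\top\Psi^{-1}D-\bar\xi)+o_P(1)=\{1+o_P(1)\}\sigma b_m+o_P(1).$$
In both settings, Lemma A.5 gives (a) and (b). □
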